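\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{A Fibonacci Law for Equilibrium Contagion in Tiered Trade Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the trade network game of McAlister, Brunner, Galvin and Fefferman, buyers avoid infected sellers, so consumers can induce investment in health and safety upstream. We determine how far this effect reaches. We use their mean-field payoffs, pure strategies, and a class of smooth functional forms that includes their toy model. Trade weights are bounded below, sales volumes are bounded above, and investment is a net cost to a seller unless its customers screen. Let $\eps$ be the small rate of environmental infection and $F_k$ the Fibonacci numbers. With $L$ tiers of sellers, every equilibrium has a seller infected with probability at least $c\,\eps^{1/F_{2L+1}}$, whatever the consumers do. When this quantity is small and consumers screen, an equilibrium attains it up to a factor independent of the size and depth of the network. Low infection can therefore be sustained through $\log\log(1/\eps)/(2\log\varphi)+O(1)$ tiers and no more, where $\varphi$ is the golden ratio. Without tiers, the best exponent at depth $L$ is $2^{-L}$. In the toy model with sales volumes at least 20, once a tiered network exceeds the critical depth by a constant, every seller outside the last two tiers is infected with probability one in every equilibrium.
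\end{abstract}

\begin{highlights}
\item Under stated hypotheses, the least equilibrium infection in a tiered network is a Fibonacci root of the environmental rate
\item Under the same hypotheses, consumer pressure sustains low infection through only doubly logarithmically many tiers
\item In the toy model with positive intrinsic benefit, large volumes and rare environmental infection, uniqueness of equilibrium ends at two tiers of sellers
\end{highlights}

\end{frontmatter}

\section{Introduction}

A buyer who refuses infected goods gives its supplier a reason to invest in health and safety. That supplier then screens its own purchases, which passes the incentive one step further upstream. Meanwhile infection travels downstream and changes how much each stakeholder gains from investing. If the incentive survives many such steps, a trade network can be kept healthy by acting on its consumers alone. Here we ask how many steps it survives.

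McAlister, Brunner, Galvin and Fefferman \cite{MBGF} introduced a game which couples these two flows on an acyclic network. They prove that their recursion for infection probabilities converges and that best responses exist, and they leave the existence of equilibria open. In numerical experiments with producers, distributors and consumers, they find that changes to consumer incentives cascade up to the producers and that the equilibrium appears to be unique. They suggest using such cascades to control a network from a single layer.

There is a substantial literature on selfish protection against contagion and on its inefficiency \cite{OOV,HS,SAV,AMO,BM}. The closest model is that of Omic, Orda and Van Mieghem \cite{OOV}, in which each node balances a linear cost of curing against its mean-field infection probability. Best responses there obey a square root law, and our Lemma \ref{br} is a version of that law. The difference is that a node's loss from infection is fixed in \cite{OOV}, whereas in \cite{MBGF} it is set by the investments of its customers.

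Separately, economists have studied what goes wrong in long chains. This includes loss of control in hierarchies \cite{Wil,CW,Qian}, the incentives of monitors who are themselves monitored \cite{Str,ILZ}, and the fragility of deep supply networks \cite{EGL,AV}. The general idea that incentives can unravel along a chain belongs to that literature. We know of no earlier result giving the rate of unravelling, or the critical depth, in the game of \cite{MBGF}.

In the present study we find both. We assume smooth functional forms, uniform bounds on weights and volumes, and sellers who gain from investing only because they are screened. With $L$ tiers of sellers and environmental rate $\eps$, no behavior of the consumers brings the largest equilibrium infection probability below order $\eps^{1/F_{2L+1}}$. For $L=1,2,3,4$ the exponents are $1/2,\ 1/5,\ 1/13,\ 1/34$. When the bound is small and consumers screen, we construct a pure equilibrium that attains it.

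In section \ref{model} we describe the game and our hypotheses. In section \ref{local} we describe best responses at low exposure. In section \ref{equilibria} we prove the lower bound, show that it is attained, and find the exponent of every seller in a general acyclic network. In section \ref{toy} we show that, for large sales volumes, the toy model of \cite{MBGF} collapses beyond the critical depth, and we locate the depth at which its uniqueness fails. We discuss the implications in section \ref{discussion}.

\section{Contagion and Screening in a Trade Network}\label{model}

The players are the vertices of a finite acyclic digraph with at least one edge. Player $i$ buys from $j$ with weight $w_{i,j}\ge0$, where $\sum_jw_{i,j}\le1$. If $w_{i,j}>0$ we write $j\to i$, and call $j$ a supplier of $i$ and $i$ a customer of $j$. The \emph{sales volume} of $i$ is $D_i=\sum_kw_{k,i}$. A player is a \emph{seller} if $D_i>0$ and a \emph{consumer} otherwise. A \emph{producer} is a seller with no supplier.

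The \emph{depth} $L$ is the largest number of sellers on a directed path. The \emph{distance} of a seller is the length of a shortest directed path from it to a consumer. A network is \emph{tiered} if its players form nonempty tiers $0,\dots,L$, tier $0$ is the set of consumers, every edge goes from some tier $t$ to tier $t-1$, and $\sum_jw_{i,j}=1$ outside tier $L$.

Player $i$ chooses an investment $x_i\in[0,1]$ and has an infection state $I_i\in\{0,1\}$. It buys from $j$ with probability $w_{i,j}(1-\sigma(x_i)I_j)$, so $\sigma$ measures screening. Each purchase transfers $b(x_j)$ to the seller. The intrinsic payoff is $d_{I_i}(x_i)$. As in \cite{MBGF}, $f$ is the recovery probability, and $\alpha$ and $\beta$ are the susceptibilities to trade and to the environment. The environment has weight $\eps>0$. Put
\begin{gather*}
P_i=\sum_jw_{i,j}p_j,\qquad e_i=\eps+P_i,\qquad Q_i=\sum_jw_{i,j}b(x_j)p_j,\\
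y_i=\frac1{D_i}\sum_kw_{k,i}\sigma(x_k)\quad\text{for sellers } i.
\end{gather*}
We call $e_i$ the \emph{exposure} of $i$ and $y_i$ the \emph{scrutiny} it faces. The stationary infection probabilities of \cite[Theorem 1]{MBGF} are
\begin{equation}\label{p}
p_i=\frac{u_i}{f(x_i)+u_i},\qquad u_i=\eps\beta(x_i)+P_i\,\alpha(x_i)(1-\sigma(x_i)).
\end{equation}
Up to a term independent of $x_i$, the long time payoff \cite[equation (7)]{MBGF} is
\begin{equation}\label{U}
U_i=(1-p_i)d_0(x_i)+p_id_1(x_i)+D_ib(x_i)(1-y_ip_i)+\sigma(x_i)Q_i ,
\end{equation}
with the third term absent for consumers. Equation \eqref{p} is a mean-field formula, since it treats the states of buyer and supplier as independent. We take \eqref{p} and \eqref{U} as the definition of the game. By acyclicity, $P_i$, $Q_i$ and $y_i$ do not depend on $x_i$.

The functions $f,\sigma,\alpha,\beta,b,d_0,d_1$ are smooth on $[0,1]$, and the first four take values in $[0,1]$. For a fixed $\kappa\in(0,1)$ we use the following hypotheses.
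\begin{enumerate}
\item[H1)] $f(0)=\sigma(0)=0$, and $f(x),\sigma(x)\ge\kappa x$ for all $x$. Also $\alpha(0),\beta(0),b(0)>0$ and $d_0(0)=d_1(0)$.
\item[H2)] $D_ib'(x)+d_I'(x)\le-\kappa$ for every seller $i$, all $x$, and $I\in\{0,1\}$.
\item[H3)] Every nonzero weight is at least $\kappa$, and every $D_i$ is at most $1/\kappa$.
\item[H4)] Each consumer is either \emph{committed} to a fixed strategy in $[\kappa,1]$, or \emph{rational} and maximizes \eqref{U}. If any is rational, then $d_0$ has a unique maximizer $\bar x$, with $0<\bar x<1$ and $d_0''(\bar x)<0$.
\end{enumerate}
By H1, a player who invests nothing does not screen, does not recover, and has no intrinsic benefit to lose. By H2, investment is a net cost to an unscreened seller.

The \emph{toy model} of \cite{MBGF} has
\begin{equation}\label{toyforms}
f=\sigma=x,\qquad \alpha=\beta=b=1-x,\qquad d_0=\gamma x(1-x),\qquad d_1=0 .
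\end{equation}
We follow the definitions stated in \cite[section 5]{MBGF}; some displayed formulas there interchange $x_i$ and $x_j$. The printed sign is $\gamma=-1$. With that sign, $x=1$ is always a best response for a consumer, whereas the reported consumer strategies are near $0.57$, which suggests that $\gamma=1$ was intended. For either sign H1 holds, and H2 holds when all sellers have $D_i\ge1+\kappa$. Hypothesis H4 holds with rational consumers if $\gamma=1$, and with consumers committed to their best response $1$ if $\gamma=-1$.

All strategies are pure. In a \emph{seller equilibrium} every seller plays a best response and the consumers' strategies are arbitrary. This covers any change to consumer incentives. In an \emph{equilibrium}, the consumers also behave as in H4. We measure risk by
\[
\rho=\max\{p_i: i\text{ is a seller}\},
\]
which is a lower bound for the na\"ive risk $1-\prod_i(1-p_i)$ of \cite{MBGF}.

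Unless we say otherwise, constants depend only on $\kappa$ and the seven functions, and not on $\eps$ or the network. We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ for $X\lesssim Y\lesssim X$. The Fibonacci numbers have $F_1=F_2=1$, and
\[
\varphi=\frac{1+\sqrt5}{2},\qquad \Lambda(\eps)=\frac{\log\log(1/\eps)}{2\log\varphi}.
\]

\section{Best Responses at Low Exposure}\label{local}

Informally, a seller with small exposure $e$ has $p\approx e/x$ and minimizes $x+ye/x$. This gives $x\approx\sqrt{ey}$ and $p\approx\sqrt{e/y}$. The following lemma, proved in the Appendix, makes this precise for global maximizers of \eqref{U}.

\begin{lemma}\label{br}
Assume H1. There are constants $K>1$ and $0<\eta\le1/K$ with the following properties. Consider \eqref{p} and \eqref{U} with any data $P\ge0$, $e=\eps+P\le\eta$, $|Q|\le\|b\|_\infty P$ and $y\in[0,1]$. In (a)--(c), let $D\in[\kappa,1/\kappa]$ satisfy the inequality in H2.
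\begin{enumerate}
\item[(a)] Let $x$ be a best response. If $x=0$ then $p=1$. If $x>0$ then
\[
x+e\asymp py,\qquad e\asymp p^2y .
\]
\item[(b)] If $y\ge Ke$, the best response is unique, is continuous in $(P,Q,y)$, and satisfies $x\ge e$.
\item[(c)] Let $\bar e=\eps\beta(0)+P\alpha(0)$. If $\theta=\sqrt{e/y}$ is sufficiently small, then as $(P,Q,y)$ varies the best response satisfies
\begin{align*}
d\log x&=(\tfrac12+O(\theta))\,d\log\bar e+(\tfrac12+O(\theta))\,d\log y+O(\theta)\,dQ/e,\\
d\log p&=(\tfrac12+O(\theta))\,d\log\bar e-(\tfrac12+O(\theta))\,d\log y+O(\theta)\,dQ/e .
\end{align*}
\item[(d)] A rational consumer as in H4 has a unique best response. It is at least $\bar x/2$ and is $O(1)$-Lipschitz in $(P,Q)$.
\end{enumerate}
\end{lemma}

From now on we assume $\eps\le\min\{\eta/2,1/10\}$. Part (a) says that a seller can be healthy only if its suppliers are much healthier, at level $p^2y$, although it gives them much less scrutiny than it receives, at level $py$. Repeating this step produces the Fibonacci numbers.

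\begin{lemma}\label{fib}
Suppose that positive numbers $A$, $p_t$, $y_t$ satisfy
\begin{equation}\label{rec}
p_{t+1}\le Ap_t^2y_t,\qquad y_{t+1}\le Ap_ty_t\qquad(1\le t<m).
\end{equation}
Then $A^2p_m^2y_m\le(Ap_1)^{F_{2m+1}}y_1^{F_{2m}}$. The same holds with all these inequalities reversed.
\end{lemma}

\begin{proof}
The vectors $v_t=(\log(Ap_t),\log y_t)^T$ satisfy $v_{t+1}\le Mv_t$, where
\[
M=\begin{bmatrix}2&1\\1&1\end{bmatrix},\qquad
M^m=\begin{bmatrix}F_{2m+1}&F_{2m}\\F_{2m}&F_{2m-1}\end{bmatrix}.
\]
Since $M$ is nonnegative, $Mv_m\le M^mv_1$. Take the first coordinate. The reversed case is identical.
\end{proof}

\section{Equilibrium Results}\label{equilibria}

\subsection{A lower bound for every equilibrium}

We obtain the lower bound by following the most careful customer of each seller down to a consumer.

\begin{theorem}\label{lower}
Assume H1--H3. There is a constant $c_1>0$ such that every seller equilibrium satisfies the following.
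\begin{enumerate}
\item[(a)] If the network has depth $L$, then $\rho\ge c_1\eps^{1/2^L}$.
\item[(b)] If some seller has distance $\ell$, then $\rho\ge c_1\eps^{1/F_{2\ell+1}}$.
\end{enumerate}
In particular, $\rho\ge c_1\eps^{1/F_{2L+1}}$ in a tiered network.
\end{theorem}

\begin{proof}
Taking $c_1\le\eta/2$, we may assume $\rho\le\eta/2$. Then every seller has $e_i\le\eta$ and $p_i<1$, so $x_i>0$ and the estimates of Lemma \ref{br}(a) apply.

(a) If $j\to i$ and $i$ is a seller, then $\kappa p_j\le e_i\lesssim p_i^2$. Also $\eps\le e_i\lesssim p_i^2$ for every seller. Thus $Ap_j\le(Ap_i)^2$ and $\eps\le(Ap_i)^2$ for a constant $A\ge1$. Iterating along a path of $L$ sellers gives $\eps\le(A\rho)^{2^L}$.

(b) Start at the given seller and repeatedly move to a customer $k$ with the largest $\sigma(x_k)$, until a consumer is reached. Label the path $m\to m-1\to\dots\to0$, so that $m\ge\ell$. For $1\le t<m$,
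\[
\kappa p_{t+1}\le e_t\lesssim p_t^2y_t,\qquad y_{t+1}\le\sigma(x_t)\lesssim x_t\lesssim p_ty_t .
\]
Hence \eqref{rec} holds for a constant $A$, which we take large enough that $e_t\le A^2p_t^2y_t$ for $1\le t\le m$. Since $y_1\le1$, Lemma \ref{fib} gives
\begin{equation}\label{chain}
\eps\le e_\ell\le(Ap_1)^{F_{2\ell+1}} .
\end{equation}
The result follows because $p_1\le\rho$.
\end{proof}

The bound is caused by incentives and not by the disease process. In the toy model, if everyone plays $1/2$, then $p_i\le\eps+P_i/2$, so $\rho\le2\eps$ on every network. Now let goods flow from the root of a complete binary tree with $n$ players and unit weights. Here $D_i=2$ for each seller and $F_{2L+1}\gtrsim n^{1.38}$. So every seller equilibrium has $\rho\gtrsim1$ even when $\eps=\exp(-n^{1.38})$.

\subsection{Existence of equilibria attaining the bound}

The payoffs need not be concave, so we cannot apply a fixed point theorem directly. We instead modify the game so that Lemma \ref{br}(b) always applies. We then run the previous argument in reverse, following the most infected supplier, to show that the modification has no effect at a fixed point.

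\begin{theorem}\label{upper}
Assume H1--H4. There are constants $c_2,C_2>0$ such that every network of depth $L$ with $\eps^{1/F_{2L+1}}\le c_2$ has an equilibrium with
\[
\rho\le C_2\,\eps^{1/F_{2L+1}} .
\]
If every seller has a consumer among its customers, the same statement holds with $2^L$ in place of $F_{2L+1}$.
\end{theorem}

\begin{proof}
Treat the strategies $x_i$ of all players and the probabilities $p_i$ of the sellers as independent variables in $[0,1]$. Compute $P_i,Q_i,y_i$ from them, and set
\[
(\hat P_i,\hat Q_i)=\frac{\eta}{\max\{\eta,2P_i\}}(P_i,Q_i),\qquad
\hat e_i=\eps+\hat P_i,\qquad \hat y_i=\max\{y_i,K\hat e_i\}.
\]
Then $\hat P_i=\min\{P_i,\eta/2\}$, $\hat e_i\le\eta$ and $\hat y_i\le1$. Replace $x_i$ by the best response to these data, or by the fixed strategy if $i$ is a committed consumer. Replace $p_i$ by the value of \eqref{p} at that response and $\hat P_i$. By Lemma \ref{br}(b) and (d) this is a continuous map of a cube to itself, so Brouwer's theorem gives a fixed point. There, consumers have $x_k\gtrsim1$, and sellers have
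\begin{equation}\label{hat}
x_i\asymp p_i\hat y_i,\qquad \hat e_i\asymp p_i^2\hat y_i,\qquad x_i\asymp\hat e_i/p_i .
\end{equation}
By H1 and H3,
\begin{equation}\label{share}
\hat y_i\ge y_i\ge\kappa^3x_k\qquad\text{whenever }i\to k .
\end{equation}

Give the label $1$ to a seller with $p_1=\rho$, and let $k$ be one of its customers. If $k$ is a consumer, then $x_k\gtrsim1$. If $k$ is a seller, then $\hat e_k\ge\min\{\kappa\rho,\eta/2\}\gtrsim\rho\ge p_k$, so again $x_k\gtrsim1$ by \eqref{hat}. Hence $\hat y_1\gtrsim1$.

Having chosen seller $t$, stop if $P_t\le\eps$. Otherwise give the label $t+1$ to its supplier with the largest infection probability. By \eqref{hat} and \eqref{share},
\[
p_{t+1}\ge P_t\ge\hat e_t/2\ge ap_t^2\hat y_t,\qquad \hat y_{t+1}\ge\kappa^3x_t\ge ap_t\hat y_t
\]
for a constant $a\in(0,1]$. The process stops at some $m\le L$, where $\hat e_m\le2\eps$. The reversed form of Lemma \ref{fib} gives
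\[
\eps\gtrsim p_m^2\hat y_m\ge(a\rho)^{F_{2m+1}}\hat y_1^{F_{2m}}\ge(a\rho\hat y_1)^{F_{2L+1}} .
\]
Therefore $\rho\lesssim\eps^{1/F_{2L+1}}$. If every seller sells to a consumer, then $\hat y_t\gtrsim1$ for all $t$. After decreasing $a$ we then have $ap_{t+1}\ge(ap_t)^2$, and so $\eps\gtrsim(a\rho)^{2^L}$.

In either case, a small $c_2$ makes $\rho$ as small a constant as we wish. Once $\rho\le\eta/2$, we have $(\hat P_i,\hat Q_i)=(P_i,Q_i)$ for all $i$. If $\hat y_i=K\hat e_i$ for some seller, then \eqref{hat} gives $p_i^2\asymp1/K$, which is impossible for small $\rho$. So $\hat y_i=y_i$ as well. The fixed point therefore satisfies \eqref{p} and is an equilibrium of the original game.
\end{proof}

Both exponents in Theorem \ref{lower} are thus exact. Call an equilibrium \emph{clean} if $\rho\le\rho_0$. Here $\rho_0\le\min\{\eta/2,c_1/3\}$ is a positive constant small enough that the relation $e_i\asymp p_i^2y_i$ forces $y_i\ge Ke_i$ for every seller. Since $F_{2L+1}\asymp\varphi^{2L}$, we have $-\log\eps^{1/F_{2L+1}}\asymp\varphi^{2(\Lambda(\eps)-L)}$, and the two theorems give the critical depth.

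\begin{corollary}\label{critical}
Assume H1--H4. There is a constant $C$ such that a tiered network has a clean equilibrium if $L\le\Lambda(\eps)-C$, and has none if $L\ge\Lambda(\eps)+C$. No network of depth at least $\log_2\log(1/\eps)+C$ has one.
\end{corollary}

Theorems \ref{lower} and \ref{upper} also extend to networks in which buyers have many suppliers. Replace each player by $N$ copies, and each edge by all $N^2$ edges between the copies, with its weight divided by $N$. Volumes are unchanged, and copying an equilibrium gives an equilibrium. Apart from $D_i\ge\kappa$, Theorem \ref{lower} uses the lower bound on weights only to get $p_j\lesssim e_i$ for $j\to i$. This still holds, because the copies of $j$ face the same data and so have comparable infection probabilities by Lemma \ref{br}(a). The constants do not depend on $N$.

\subsection{Exponents in a general network}

In a network without tiers, each seller is governed by its most infected supplier and its most careful customer. Consider the following system in unknowns $\mu_i,\nu_i$ indexed by the sellers, where $\nu_k=0$ for consumers:
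\begin{equation}\label{system}
\begin{gathered}
\mu_i=\frac{A_i-B_i}{2},\qquad \nu_i=\frac{A_i+B_i}{2},\\
A_i=\min\big(\{1\}\cup\{\mu_j:j\to i\}\big),\qquad B_i=\min_{i\to k}\nu_k .
\end{gathered}
\end{equation}

\begin{theorem}\label{exponents}
Assume H1--H4 and fix the network. System \eqref{system} has a unique solution. For all sufficiently small $\eps$ there is exactly one clean equilibrium, and its sellers satisfy
\[
p_i\asymp\eps^{\mu_i},\qquad x_i\asymp\eps^{\nu_i},
\]
with constants that may depend on the network. In a tiered network, a seller in tier $t$ has
\[
\mu_i=F_{2t-1}/F_{2L+1},\qquad \nu_i=F_{2t}/F_{2L+1}.
\]
\end{theorem}

\begin{proof}
We use a standard maximum principle. Let $R$ and $\delta_i$ be nonnegative, where $i$ ranges over sellers, and let $\delta=\max_i\delta_i$. Induction from the producers downstream shows that
\begin{equation}\label{mp}
\delta_i\le\tfrac12\max_{j\to i}\delta_j+\tfrac12R\ \text{ for all } i\quad\Longrightarrow\quad\delta\le(1-2^{-L})R,
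\end{equation}
where an empty maximum is zero.

Suppose two vectors satisfy the equations for $\mu_i$ and $\nu_i$ in \eqref{system} with errors at most $\xi$. Let $\delta_i$ be the larger of their two differences at $i$. Then \eqref{mp} applies with $R=\delta+4\xi$, so
\begin{equation}\label{stable}
\delta\le2^{L+2}\xi .
\end{equation}
In particular, \eqref{system} has at most one solution.

In a clean equilibrium, Lemma \ref{br} gives $p_i\asymp\sqrt{e_i/y_i}$ and $x_i\asymp\sqrt{e_iy_i}$ for sellers, and consumers have $x_k\asymp1$. Moreover $e_i\asymp\max\{\eps,\max_{j\to i}p_j\}$ and $y_i\asymp\max_{i\to k}x_k$. Hence the numbers $\log p_i/\log\eps$ and $\log x_i/\log\eps$ satisfy \eqref{system} with errors $O(1/\log(1/\eps))$.

Theorem \ref{upper} supplies a clean equilibrium for each small $\eps$. By \eqref{stable}, the corresponding vectors converge as $\eps\to0$. Their limit solves \eqref{system} and has $\mu_i\ge1/F_{2L+1}>0$. Comparing any clean equilibrium with this solution through \eqref{stable} gives the stated orders. The formulas for tiered networks solve \eqref{system} because, with $F_0=0$,
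\[
F_{2t+1}-F_{2t-2}=2F_{2t-1},\qquad F_{2t+1}+F_{2t-2}=2F_{2t}.
\]

It remains to prove uniqueness. Take two clean equilibria for the same $\eps$, write $\Delta$ for differences between them, and now put $\delta_i=\max\{|\Delta\log x_i|,|\Delta\log p_i|\}$. We have shown that the two exposures of each player are comparable, and that all sellers have $x_i,p_i\to0$ as $\eps\to0$. The definitions give
\[
|\Delta\log\bar e_i|\le\max_{j\to i}\delta_j,\qquad |\Delta P_i|+|\Delta Q_i|=O(e_i\delta).
\]
For a seller $k$ we have $|\Delta\log\sigma(x_k)|\le(1+o(1))\delta$, because $x\sigma'(x)/\sigma(x)\to1$ as $x\to0$. For a consumer $k$ we have $|\Delta\log\sigma(x_k)|=o(1)\delta$, by commitment or by Lemma \ref{br}(d). Hence $|\Delta\log y_i|\le(1+o(1))\delta$.

Integrate Lemma \ref{br}(c) along the segment joining the two values of $(P_i,Q_i,y_i)$. On this segment $\bar e$ and $y$ are monotone and $\theta=o(1)$. We obtain the hypothesis of \eqref{mp} with $R=(1+o(1))\delta$, so $\delta=0$ for small $\eps$. The consumers' strategies then agree as well.
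\end{proof}

For example, in the competitive network of \cite[section 5.2]{MBGF}, the distributors have $p_i\asymp\eps^{1/5}$. In the total monopoly network of the same section, the two distributors without customers are consumers who screen the producers directly, and the monopolist has $p_i\asymp\eps^{1/4}$.

\section{Collapse in the Toy Model}\label{toy}

Corollary \ref{critical} does not say what replaces the clean equilibrium in a deep network. We answer this for the toy model \eqref{toyforms} with $|\gamma|\le1$. Drop the player's index and put
\[
u=\eps(1-x)+P(1-x)^2,\quad N=x+u,\quad q=1-p=x/N,\quad h=(1-x)q .
\]
Up to a constant, $U=(\gamma x+Dy)h-(D(1-y)-Q)x$, where $0\le Q\le1$. Since $1/h=1/(1-x)+e/x-P$,
\begin{equation}\label{toyder}
U'=\gamma(xh)'+Q+D\big(y(1+h')-1\big),\qquad h'=\frac{e(1-x)^2-x^2}{N^2}.
\end{equation}
We will use the bounds
\begin{equation}\label{hbounds}
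-1\le h'\le\min\Big\{\frac1e,\ \frac1{4x(1+x)}\Big\},\qquad |(xh)'|\le1 .
\end{equation}
The lower bound on $h'$ follows from $N\ge x$, and $h'\le1/e$ follows from $N\ge e(1-x)$. Since $e(1-x)^2\le u$, we have $h'\le(N-x(1+x))/N^2\le1/(4x(1+x))$, and also $xh'\le pq$. Thus $-1\le h+xh'\le q+pq\le1$.

The function $h$ is also concave. Indeed, with $s=1/(1-x)$, $r=1/x$ and $\phi=1/h=s+er-P$, the identity $sr=s+r$ gives
\[
-\tfrac12\phi^3h''=\tfrac12\phi\phi''-(\phi')^2=e(s+r)^3-Ps^3-Per^3>0
\]
on $(0,1)$, because $P\le\min\{e,1\}$.

\subsection{The reach of upstream cascades}

\begin{theorem}\label{collapse}
Consider the toy model with $|\gamma|\le1$. Assume H3 and that every seller has $D_i\ge20$. There is a constant $C$ such that the following hold in every seller equilibrium.
\begin{enumerate}
\item[(a)] Every seller of distance greater than $\Lambda(\eps)+C$ has $x_i=0$ and $p_i=1$.
\item[(b)] If the network is tiered and $L>\Lambda(\eps)+C$, then every seller in tiers $3,\dots,L$ has $x_i=0$ and $p_i=1$.
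\end{enumerate}
\end{theorem}

\begin{proof}
If a seller has a best response $x>0$, then $U'(x)\ge0$. By \eqref{toyder} and \eqref{hbounds},
\begin{equation}\label{active}
y(1+h'(x))\ge0.9 .
\end{equation}
For $x\ge0.6$ we have $u\le0.2$, $q\ge3/4$ and $e(1-x)^2/x^2<1/2$. Then $h'=-q^2(1-e(1-x)^2/x^2)<-9/32$, which contradicts \eqref{active}. So every seller has $x<0.6$. Combining \eqref{active} with \eqref{hbounds} gives $y\ge3.6\,x(1+x)/(1+2x)^2$ and $y\ge0.9\,e/(1+e)$. Consequently a seller with best response $x>0$ satisfies
\begin{equation}\label{facts}
\begin{gathered}
x\le0.85\,y,\qquad e\le3y,\\
x\ge0.4\implies y>0.6,\qquad e>1\implies y>0.45 .
\end{gathered}
\end{equation}

(a) Start from a seller with positive investment and form the path $m\to\dots\to0$ of Theorem \ref{lower}(b). Since $x_t\le0.85\,y_t\le0.85\,x_{t-1}$, every player on the path has positive investment, and $y_t\le0.85^{t-1}$. Also $e_t\le3y_t$ and $p_{t+1}\le e_t/\kappa$. Hence there is a constant $t_0\ge2$ such that $e_t\le\eta$ and $Ap_t\le1/2$ for $t_0\le t\le m$, with $A$ as in \eqref{chain}.

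If $m\ge t_0$, Lemma \ref{br}(a) applies to the sellers $t_0,\dots,m$. The derivation of \eqref{chain}, started at $t_0$, gives
\[
\eps\le2^{-F_{2(m-t_0)+3}} .
\]
In all cases $m\le\Lambda(\eps)+C$. The distance of the starting seller is at most $m$, which proves (a).

(b) All sellers invest less than $0.6$. By \eqref{facts}, those in tiers $2$ and above invest less than $0.4$. So $y<0.4$ in tiers $3$ and above. By (a), all of tier $L$ has $x=0$ and $p=1$. If all of tier $t+1$ has $p=1$ and $t\ge3$, then tier $t$ has $e=1+\eps$, and the last implication in \eqref{facts} forces $x=0$ and $p=1$ there. Downward induction completes the proof.
\end{proof}

\subsection{The limit of monostability}

The networks in which \cite{MBGF} observed a single equilibrium have depth two. For small $\eps$ we can prove uniqueness at that depth, and show that one more tier destroys it.

\begin{theorem}\label{bistable}
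Consider the toy model with $\gamma=1$ and rational consumers.
\begin{enumerate}
\item[(a)] A fixed network of depth at most two, in which every seller has $D_i>1$, has exactly one equilibrium for all sufficiently small $\eps$.
\item[(b)] There is an absolute constant $\eps_1>0$ such that, for $\eps\le\eps_1$, every tiered network with $L\ge3$ and $D_i\ge20$ for all sellers has an equilibrium with $x_i=0$ and $p_i=1$ throughout tiers $2,\dots,L$.
\end{enumerate}
\end{theorem}

\begin{proof}
A consumer has
\begin{equation}\label{consumer}
U'=(xh)'+Q=(1-2x)q+x(1-x)q'+Q .
\end{equation}
Since $q$ is increasing, $U'>0$ on $(0,1/2)$. So consumers invest at least $1/2$.

(a) Hypotheses H1--H4 hold for some $\kappa$. By Theorem \ref{exponents}, it suffices to show that $\rho\to0$ along every sequence of equilibria with $\eps\to0$.

Suppose that a producer $j$ has $p_j$ bounded away from zero along a subsequence. Since $e_j=\eps$, Lemma \ref{br}(a) and (b) give $x_j\to0$ and $y_j\to0$. Any customer $k$ of $j$ then has $x_k\to0$, so it is a seller. All customers of $k$ are consumers, so $y_k\ge1/2$. Both $P_k$ and $Q_k$ are bounded away from zero. Hence $(xh)'\to0$ and $h'-1/e_k\to0$ at $x_k$. As $e_k\le1+\eps$, equation \eqref{toyder} gives $U_k'(x_k)\ge Q_k-o(1)>0$. This is impossible at a best response below $1$.

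So $p_j\to0$ for all producers. Every other seller then has $e\to0$ and $y\ge1/2$, and so $p\to0$ by Lemma \ref{br}.

(b) Set $x_i=0$ in tiers $2,\dots,L$. The sellers in tier $1$ then have $P=Q=1$. Let $\mathcal B$ be the box in which these sellers play in $[1/3,0.45]$ and consumers play in $[0.65,0.75]$. We show that best responses to points of $\mathcal B$ are unique and lie in $\mathcal B$. We check the numerical inequalities at $\eps=0$. They are strict and concern continuous functions on compact sets that do not depend on the network, so they persist for $\eps\le\eps_1$.

In tier $1$ we have $N=1-x+x^2$, $h'=(1-2x)/N^2$ and $h''=-6x(1-x)/N^3$. Therefore
\[
0.65\,(1+h'(1/3))=\tfrac{988}{980}>1,\qquad 0.75\,(1+h'(0.45))<0.9,
\]
and $h''<-1$ on $[1/3,0.45]$. Since $h$ is concave and $0\le(xh)'+1\le D/10$, it follows that $U'>0$ on $[0,1/3]$ and $U'<0$ on $[0.45,1]$. In between, $U''=2h'+(x+Dy)h''<2-13<0$. The best response is thus unique and lies in $[1/3,0.45]$.

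A seller in tier $1$ has $p=(1-x)^2/N$. So a consumer has $0.4\le P\le4/7$ and $0.22\le Q\le8/21$. For the consumer, $N=x+P(1-x)^2$ and $q'=P(1-x^2)/N^2$. At $x=0.65$ we have $N\le0.72$, and at $x=0.75$ we have $3/4\le N\le11/14$. Then \eqref{consumer} gives
\[
U'(0.65)\ge-0.3+0.1+0.22>0,\qquad U'(0.75)\le-\tfrac{21}{44}+\tfrac1{12}+\tfrac8{21}<0 .
\]
On the initial interval where $h'\ge0$ we have $U'>0$, and after it $U''=2h'+xh''<0$. So the consumer's best response is unique and lies in $[0.65,0.75]$.

Unique best responses are continuous, so Brouwer's theorem gives a fixed point in $\mathcal B$. There, tier $2$ has $e>1$ and $y\le0.45$, while the higher tiers have $y=0$. The inequalities \eqref{facts}, whose proof did not use H3, show that $0$ is the best response in all these tiers.
\end{proof}

\section{Discussion and Applications}\label{discussion}

Take the toy model with $\gamma=1$ and rational consumers, on tiered networks that satisfy H3 and have sales volumes at least $20$. For small $\eps$ there are three regimes.

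\begin{center}
\begin{tabular}{l|l}
Tiers of sellers & Equilibria\\ \hline
$L\le2$ & exactly one, and it is clean\\
$3\le L\le\Lambda(\eps)-C$ & a clean one and a collapsed one coexist\\
$L>\Lambda(\eps)+C$ & at least one, and all have $p_i=1$ in tiers $3,\dots,L$
\end{tabular}
\end{center}

Adding a bounded number of tiers near the critical depth therefore does more than leave the new tiers unprotected. Their infection removes the incentive to invest in every tier of sellers but the last two.

These results set a limit on the interventions suggested in \cite{MBGF}. Under H1--H3, the lower bounds hold even if every consumer screens perfectly, and reducing the environmental rate helps only through the power $\eps^{1/F_{2L+1}}$. Changing the network does change the exponent. Removing a tier multiplies it by about $\varphi^2\approx2.6$. Having every seller also sell directly to a screening consumer raises it to $2^{-L}$, and no network of depth $L$ satisfying the hypotheses does better.

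The results concern pure equilibria of the mean-field game, and we make no claim about the underlying Markov chain. We have not optimized the constants, so the theorems describe scaling and do not predict values at moderate $\eps$. The hypotheses also exclude sellers who would invest without being screened, such as those with small volumes or with a direct subsidy. Since consumer pressure alone cannot keep a deep network clean, a natural next question is how few such sellers are needed and where they should be placed.

\appendix
\section{The Best Response Lemma}

\begin{proof}[Proof of Lemma \ref{br}]
Write $\tilde\alpha=\alpha(1-\sigma)$, $u=\eps\beta+P\tilde\alpha$, $N=f+u$, $\lambda=d_0-d_1$ and $z=x+e$. Primes denote derivatives in $x$. On $[0,1]$ we have $u,u',u''=O(e)$. By H1, $u\asymp e$ in a fixed neighborhood of $x=0$, and $f\asymp x$ everywhere. Hence $N\asymp z$ on $[0,1]$. From $p=u/N$,
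\begin{equation}\label{pder}
p'=\frac{u'}N-\frac{uN'}{N^2},\qquad
p''=\frac{u''}N-\frac{2u'N'+uN''}{N^2}+\frac{2u(N')^2}{N^3}.
\end{equation}
Let $H=-(bp)'$. On $[0,1]$ we get $p=O(e/z)$, $p'=O(e/z^2)$, $H=O(e/z^2)$ and $p''=O(e/z^3)$. Since $N'=f'(0)+O(z)$, the last term of each formula in \eqref{pder} dominates when $z$ is small. As $b(0)>0$, there is a constant $z_0\in(0,1)$ such that
\begin{equation}\label{small}
p\asymp e/z,\qquad H\asymp e/z^2,\qquad -H'\asymp e/z^3\qquad(z\le z_0).
\end{equation}

Differentiating \eqref{U} gives $U'=DyH-g$, where
\[
-g=Db'+d_0'-\lambda'p-\lambda p'+\sigma'Q .
\]
Since $\lambda(0)=f(0)=0$, we have $\lambda=O(x)$ and $\lambda f'=\lambda'f+O(x^2)$. Therefore
\[
-\lambda p'=\frac{\lambda f'u-\lambda fu'}{N^2}=\lambda'p(1-p)+O(e),
\]
and so
\[
-g=Db'+(1-p^2)d_0'+p^2d_1'+O(e).
\]
By H2, $g\asymp1$ on $[0,1]$ if $\eta$ is small. The definition of $g$ also gives $g'=O(1+|p'|+x|p''|)=O(1+e/z^2)$.

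(a) If $x=0$, then $f=0$ and $u>0$, so $p=1$. If $x>0$ is a best response, then $U'(x)\ge0$, which gives $z^2\lesssim ye\le\eta$. For small $\eta$ this implies $z\le z_0$. Thus $x$ is interior, $U'(x)=0$, and $z^2\asymp ye$ by \eqref{small}. Together with $p\asymp e/z$, this gives $py\asymp z$ and $p^2y\asymp e$.

(b) At $x=0$ we have $DyH\asymp y/e\ge K$, so $U'(0)>0$ for large $K$. By the proof of (a), all best responses then lie in one interval on which $z\asymp\sqrt{ye}$ and $z\le z_0$. For large $K$ we have $z\ge2e$ on this interval, so $x\ge e$. On the same interval,
\[
g'=O(1/y),\qquad -DyH'\asymp(ye)^{-1/2}\ge\sqrt K/y .
\]
So $U''<0$ there if $K$ is large, and the best response is unique. A unique maximizer of a jointly continuous function on a compact interval depends continuously on the parameters. Having fixed $K$, we decrease $\eta$ so that $K\eta\le1$.

(c) At the best response $x\asymp\sqrt{ey}$, so $x$, $x/y$, $e/x$ and $p$ are all $O(\theta)$. Write $\approx$ for equality up to a factor $1+O(\theta)$. Then $u\approx\bar e$, $N\approx f\approx f'(0)x$ and $N'\approx f'(0)$. From \eqref{pder} and $\partial_Pp=\tilde\alpha f/N^2$,
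\[
p'\approx-\frac px,\qquad p''\approx\frac{2p}{x^2},\qquad
\partial_Pp\approx\frac{\alpha(0)p}{\bar e},\qquad \partial_Pp'\approx-\frac{\alpha(0)p}{\bar ex}.
\]
Hence $H\approx b(0)p/x$, $H'\approx-2H/x$ and $\partial_PH\approx\alpha(0)H/\bar e$. Moreover $xg'$, $\bar e\,\partial_Pg$ and $e\,\partial_Qg$ are all $O(\theta)$. Since $U''<0$, we may differentiate the equation $\log(DyH)=\log g$ implicitly. Using $d\bar e=\alpha(0)\,dP$, we get
\[
(2+O(\theta))\,d\log x=(1+O(\theta))\,d\log\bar e+d\log y+O(\theta)\,dQ/e .
\]
This is the first formula. The second follows from it and from
\[
d\log p=(1+O(\theta))\,d\log\bar e-(1+O(\theta))\,d\log x .
\]

(d) For a consumer, $U-d_0=-\lambda p+\sigma Q=O(e)$ uniformly on $[0,1]$. So for small $\eta$ all maximizers lie in the interior of a fixed interval around $\bar x$, contained in $[\bar x/2,1)$, on which $d_0''$ is negative and bounded away from zero. On that interval $U''=d_0''+O(e)$, and $\partial_PU'$ and $\partial_QU'$ are bounded. Uniqueness follows from strict concavity, and the Lipschitz bound from the implicit function theorem.
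\end{proof}

\end{document}
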